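# A Short Regret Proof for Learning to Plan with Probabilistic Goal Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

In object-goal navigation, a robot searches a known scene for an object whose position is random. Rudra et al. (2022) proposed a contextual bandit planner for this task and bounded its regret over $T$ episodes by roughly $k^2D\sqrt T$, where $k$ is the number of vantage points on a path and $D$ is the feature dimension. We give a short, self-contained proof of their theorem. Our variant of their planner learns from one binary signal per episode, taken at the most uncertain point of the path. This suffices because the logarithm of the sigmoid is Lipschitz, so one confidence width controls the relative error of the whole path cost. The only probabilistic tools are Hoeffding's lemma and Ville's inequality. The bound has explicit constants, improves the learning term by a factor of at least order $\sqrt k$, and allows arbitrary constraints on the paths.

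## 1 Introduction

A household robot looking for a pair of glasses has to decide which places to inspect, and in what order. Rudra et al. [1] model the chance of seeing the object from a given point by a logistic function of known features. Their planner solves a weighted minimum latency problem with optimistic weights, and then takes an online Newton step at every point it has visited. Their main result, Theorem 1 of [1], is a high-probability regret bound for a variant of this planner.

Their proof is the only one we know. It imports two lemmas from [2]. One is a confidence bound for the Newton iterates, which rests in turn on [3, 4]. The other controls how the design matrix changes within an episode.

The related literature falls into two groups. The first builds confidence sets for online estimators in generalized linear bandits [4, 5, 6, 7]. Our recursion for the estimation error is essentially that of Zhang et al. [5]. They finish with Bernstein's inequality, peeling and a union bound over time. We finish with one exponential supermartingale, a standard device used for example in [13]. The determinant estimate we need is also standard [3, 12].

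The second group removes the list length from regret bounds for cascading and combinatorial bandits. One approach uses variance-sensitive confidence sets [8, 9]. Closer to ours, Choi, Udwani and Oh [10] charge the regret of a list to its most uncertain item, which they move to the front so that it is observed. We borrow the idea of charging one item. We do not reorder, since that would change the cost of a path. Our multiplicative estimate for the sigmoid is an elementary relative of the self-concordance arguments in [11].

The proof has three steps.

1. The regret of an episode is controlled by the largest confidence width on the chosen path.
2. Updating only at that point gives a confidence bound by expanding one square. There is at most one update per episode, so no within-episode comparison of matrices is needed.
3. The determinant estimate from step 2 also bounds the sum of the squared widths.

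Section 2 gives the model, the algorithm and the theorem. Section 3 discusses their scope, including a degeneracy of the benchmark in [1]. Appendix A contains the proof.

## 2 Model and Algorithm

**Model.** Let $\mathcal F$ be the set of feasible points, with shortest-path distance $\mathrm{dist}$ and diameter $D_M$. An $\epsilon$-cover is a subset $\mathcal F_\epsilon\subseteq\mathcal F$ that has a point within distance $\epsilon$ of each point of $\mathcal F$. As in [1], the scene has finite $\epsilon$-covers. Object $i\in[n]$ lies in the visibility ball of $x\in\mathcal F$ with probability
$$p_i(x)=\sigma(\theta^\top\phi(i,x)),\qquad \sigma(v)=\frac1{1+e^{-v}}.$$
The features $\phi(i,x)\in\mathbb R^D$ are known and $\theta$ is unknown. We write $\|u\|_M^2=u^\top Mu$.

**Planning and Regret.** In episode $t$ the planner receives an object $i_t$, a starting point $x_{0,t}$ and a nonempty family $\mathcal J_t\subseteq\mathcal F^k$ of admissible paths. All three may depend on the past. The setting of [1] is $\mathcal J_t=\mathcal F^k$.

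The robot follows a path $J_t=\langle x_1,\dots,x_k\rangle\in\mathcal J_t$ and stops when it sees the object. We keep the two modelling conventions of [1]. Both are conditional on everything determined before the robot moves.

- **(F) Failures.** The episode fails with probability $p$, independently of the object's position. At its end, the planner knows whether it failed. (In [1] this knowledge comes from assuming that the object is otherwise always found.)
- **(O) Overlap is disregarded.** Given no failure, the search stops at position $\ell$ of $J_t$ with probability $p_{i_t}(x_\ell)$.

Convention (O) is the step by which [1] passes from its equation (1) to its equation (2). It is exact when the visibility balls are disjoint.

That equation (2) defines the average loss of a path $J$ as $pL_M+(1-p)C_t(J)$. Here $L_M$ is a fixed failure penalty and, with $x_0=x_{0,t}$,
$$C_t(J)=\sum_{\ell=1}^k p_{i_t}(x_\ell)\sum_{j=1}^{\ell}\mathrm{dist}(x_{j-1},x_j).\tag{1}$$
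The penalty cancels in the regret, which is therefore
$$R_T=(1-p)\sum_{t=1}^T\Big(C_t(J_t)-\inf_{J\in\mathcal J_t}C_t(J)\Big).$$

**Algorithm.** Algorithm A keeps the lower confidence weights, the planning objective and the Newton step of Algorithm 1 in [1]. It updates at one point per episode and projects the estimate onto a ball. It does not need to know $p$.

> **Algorithm A: contextual bandit planning with one update per episode.**
>
> **Input:** $k,B,T,\delta$. Set $\lambda=\log(2/\delta)$, $\;G=2D\log(1+T)$, $\;\eta=4e^B$, $\;\alpha=\eta^2(G+\lambda)$.
>
> **Init:** $M_1=\lambda I$, $\;\hat\theta_1=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $i_t$, $x_{0,t}$ and $\mathcal J_t$. Define
> $$w_t(x)=\sqrt\alpha\,\|\phi(i_t,x)\|_{M_t^{-1}},\qquad \hat p_t(x)=\sigma\big(\hat\theta_t^\top\phi(i_t,x)-w_t(x)\big).$$
> Let $\hat C_t$ be the cost (1) with $\hat p_t$ in place of $p_{i_t}$.
> 2. Take a finite $\epsilon$-cover $\mathcal F_\epsilon$ with $\epsilon=k/\sqrt t$, as described below. Let $J_t=\langle x_1,\dots,x_k\rangle$ minimize $\hat C_t$ over $\mathcal J_t\cap\mathcal F_\epsilon^k$.
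> 3. Before moving, let $j_t$ be the first index $\ell$ that maximizes $w_t(x_\ell)$. Put $\phi_t=\phi(i_t,x_{j_t})$.
> 4. Follow $J_t$. Set $z_t=1$ if the object is first seen at position $j_t$, and $z_t=0$ otherwise.
> 5. If the episode failed, keep $M_{t+1}=M_t$ and $\hat\theta_{t+1}=\hat\theta_t$. Otherwise set
> $$M_{t+1}=M_t+\phi_t\phi_t^\top,\qquad \hat\theta_{t+1}=\Pi\Big(\hat\theta_t+\eta\big(z_t-\sigma(\hat\theta_t^\top\phi_t)\big)M_{t+1}^{-1}\phi_t\Big),$$
> where $\Pi$ projects onto $\{u:\|u\|\le B\}$ in the norm $\|\cdot\|_{M_{t+1}}$.

The signal $z_t$ is available even if the robot never reaches position $j_t$, because an earlier stop means $z_t=0$.

The cover in Step 2 is chosen so that
$$\hat C_t(J_t)\le\inf_{J\in\mathcal J_t}\hat C_t(J)+k\epsilon.\tag{2}$$
For a general family, take any finite $\epsilon$-cover and add the $k$ points of an admissible path whose estimated cost is within $k\epsilon$ of the infimum. In the setting of [1], every $\epsilon$-cover already works. Indeed, the infimum is nonnegative, and a path that repeats a cover point within $\epsilon$ of $x_{0,t}$ has $\hat C_t\le k\epsilon$.

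**Regret Analysis.**

**Theorem 1.** *Suppose that $\|\phi(i,x)\|\le1$ for all $i$ and $x$, that $\|\theta\|\le B$, and that $0<\delta<1/e$. For any sequence of objects, starting points and admissible families, with probability at least $1-\delta$, Algorithm A satisfies*
$$R_T\le 2(1-p)k^2\sqrt T+6D_M\,k\sqrt{(1-p)\,T\,\alpha\,D\log(1+T)},$$
*where $\alpha=16e^{2B}\big(2D\log(1+T)+\log(2/\delta)\big)$.*

Put $\alpha'=e^{2B}\big(k+D\log(1+kDT/\delta)\big)$. Since $\alpha\le48\alpha'$, Theorem 1 implies
$$R_T=O\Big((1-p)k^2\sqrt T+D_M\,k\sqrt{(1-p)\,kT\,\alpha'\,D\log(1+kT)}\Big)$$
with an absolute constant. For $\mathcal J_t=\mathcal F^k$ this is Theorem 1 of [1]. Our bound removes both the factor $k$ under the square root and the additive $k$ in $\alpha'$.

The argument also avoids three difficulties in the proof written in [1]:

- That proof rounds the benchmark to a cover of radius $O(1/\sqrt t)$ without accounting for the change in $p_i(x)$. Inequality (2) uses the stated radius and needs no continuity of $\phi$.
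- It sums the widths of all $k$ points, although only visited points enter the matrix. Here the point that is charged is the point that enters the matrix.
- It averages over the failures. Here they are controlled with high probability.

## 3 Limitations and Future Work

The unconstrained benchmark of [1] is degenerate, because (1) rewards staying near the start. A planner that always repeats the cover point nearest to $x_{0,t}$ has $C_t\le k\epsilon=k^2/\sqrt t$. Its regret is therefore at most $2(1-p)k^2\sqrt T$, deterministically and with no assumption on the feedback. This already gives the literal inequality of [1], but says nothing about learning. For this reason Theorem 1 allows arbitrary families. One may require distinct points, paths that inspect the whole scene, or orderings of $k$ prescribed points as in the experiments of [1].

For such families, convention (O) cannot simply be dropped. Take
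$$u=(0,1),\quad v=(0,-1),\quad a=(1,0),\quad b=(-1,0),$$
with Euclidean distance, visibility radius $1$ and scalar features $0,0,1,-1$. Let $p=0$ and $\theta\in\{-1,1\}$. Place the object in $\{-1,1\}^2$ with independent coordinates. The first equals $1$ with probability $\sigma(\theta)$, and the second is uniform. The logistic model then holds at all four points.

Start at $u$ and admit only $\langle u,v,a\rangle$ and $\langle u,v,b\rangle$. The search always ends at $u$ or $v$, so the law of the stopping position does not depend on $\theta$. Yet the two costs differ by a constant whose sign depends on $\theta$. Any planner that sees only stopping positions thus has linear expected regret for one value of $\theta$. With overlapping balls, it would be more natural to study the exact travelled distance in place of (1).

Finally, the guarantee is statistical, as in [1]. We do not claim that Step 2, including the enlargement of the cover, can be carried out efficiently. We have also not tried to improve the dependence on $e^B$, for which the methods of [7, 9, 11] may help.

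## Appendix A: Theoretical Underpinning

Let $\mathcal H_t$ be the history up to and including Step 3 of episode $t$. Let $S_t$ be the indicator that episode $t$ does not fail, and put
$$q=1-p,\qquad h_t=\|\phi_t\|_{M_t^{-1}}^2,\qquad V_t=\|\hat\theta_t-\theta\|_{M_t}^2.$$
Since $M_t\succeq\lambda I$ and $\delta<1/e$, we have $h_t\le1/\lambda<1$.

We use two classical facts.

- **Hoeffding's lemma [14].** If $\xi$ has mean zero and lies in an interval of length $1$, then $\mathbb E e^{s\xi}\le e^{s^2/8}$ for all real $s$.
- **Ville's inequality [15].** Suppose that each $X_t$ is $\mathcal H_{t+1}$-measurable and $\mathbb E[e^{X_t}\mid\mathcal H_t]\le1$. Then, with probability at least $1-e^{-\lambda}=1-\delta/2$, we have $\sum_{s\le t}X_s\le\lambda$ for all $t$.

Convention (O) enters only through
$$C_t(J_t)\le kD_M,\qquad \mathbb E[z_t\mid\mathcal H_t,\,S_t=1]=\sigma(\theta^\top\phi_t).\tag{3}$$
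The inequality holds because the stopping probabilities sum to at most $1$ and the path has length at most $kD_M$. The equality is (O) at position $j_t$.

**Lemma 1.** *If $V_t\le\alpha$, then*
$$C_t(J_t)-\inf_{J\in\mathcal J_t}C_t(J)\le\frac{k^2}{\sqrt t}+2kD_M\sqrt{\alpha h_t}.$$

*Proof.* By Cauchy–Schwarz, $|(\hat\theta_t-\theta)^\top\phi(i_t,x)|\le w_t(x)$ for every $x$. So the argument of $\sigma$ in $\hat p_t(x)$ lies between $\theta^\top\phi(i_t,x)-2w_t(x)$ and $\theta^\top\phi(i_t,x)$. Since $(\log\sigma)'=1-\sigma\in(0,1)$,
$$p_{i_t}(x)\ \ge\ \hat p_t(x)\ \ge\ e^{-2w_t(x)}p_{i_t}(x)\ \ge\ \big(1-2w_t(x)\big)p_{i_t}(x).$$
By Step 3, every point of $J_t$ has $w_t(x)\le\sqrt{\alpha h_t}$. Together with (2), this gives
$$\big(1-2\sqrt{\alpha h_t}\big)C_t(J_t)\ \le\ \hat C_t(J_t)\ \le\ \inf_{\mathcal J_t}\hat C_t+\frac{k^2}{\sqrt t}\ \le\ \inf_{\mathcal J_t}C_t+\frac{k^2}{\sqrt t}.$$
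Rearrange and use $C_t(J_t)\le kD_M$. ∎

**Lemma 2.** *We always have $\sum_{t\le T}S_th_t\le G$. With probability at least $1-\delta/2$, we also have $V_t\le\alpha$ for all $t\le T$.*

*Proof.* The rank-one update gives $\det M_{t+1}=(1+S_th_t)\det M_t$, and $M_{T+1}\preceq(\lambda+T)I$. Since $v\le2\log(1+v)$ on $[0,1]$,
$$\sum_{t\le T}S_th_t\le2\log\frac{\det M_{T+1}}{\det M_1}\le 2D\log(1+T/\lambda)\le G.$$

For the second claim, set
$$a_t=(\hat\theta_t-\theta)^\top\phi_t,\qquad \xi_t=z_t-\sigma(\theta^\top\phi_t),\qquad g_t=z_t-\sigma(\hat\theta_t^\top\phi_t).$$
Both arguments of $\sigma$ lie in $[-B,B]$, where $\sigma'(v)=(2+e^v+e^{-v})^{-1}\ge1/\eta$. Hence $(\xi_t-g_t)a_t\ge a_t^2/\eta$.

Projection onto a closed convex set containing $\theta$ does not increase the distance to $\theta$. So, when $S_t=1$,
$$\begin{aligned}
V_{t+1}&\le\big\|\hat\theta_t-\theta+\eta g_tM_{t+1}^{-1}\phi_t\big\|_{M_{t+1}}^2\\
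&=V_t+a_t^2+2\eta g_ta_t+\eta^2g_t^2\|\phi_t\|_{M_{t+1}^{-1}}^2\\
&\le V_t+2\eta\xi_ta_t-a_t^2+\eta^2h_t.
\end{aligned}$$
The last line also uses $|g_t|\le1$ and $M_{t+1}\succeq M_t$. When $S_t=0$ we have $V_{t+1}=V_t$. In both cases,
$$V_{t+1}\le V_t+\frac{\eta^2}{2}X_t+\eta^2S_th_t,\qquad\text{where } X_t=S_t\Big(\frac{4a_t}{\eta}\xi_t-\frac{2a_t^2}{\eta^2}\Big).$$

By (3) and Hoeffding's lemma with $s=4a_t/\eta$, we have $\mathbb E[e^{X_t}\mid\mathcal H_t]\le1$. Also $V_1\le\lambda B^2\le\eta^2\lambda/2$. Sum the recursion and apply Ville's inequality. With probability at least $1-\delta/2$, for all $t\le T$,
$$V_t\le\frac{\eta^2\lambda}{2}+\frac{\eta^2\lambda}{2}+\eta^2G=\alpha.\qquad ∎$$

*Proof of Theorem 1.* Lemma 2 bounds the sum of $h_t$ over the episodes that do not fail. To include the others, note that for $v\in[0,1]$, convention (F) and the inequality $1-e^{-v}\ge v/2$ give
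$$\mathbb E[e^{-vS_t}\mid\mathcal H_t]=1-q(1-e^{-v})\le e^{-qv/2}.$$
Take $v=\lambda h_t$, which is $\mathcal H_t$-measurable and lies in $[0,1]$. Ville's inequality then applies to the variables $\lambda h_t(q/2-S_t)$. Since $G>1$, with probability at least $1-\delta/2$,
$$q\sum_{t\le T}h_t\le2+2\sum_{t\le T}S_th_t\le4G.$$

This event and the event of Lemma 2 hold together with probability at least $1-\delta$. On their intersection, Lemma 1 and Cauchy–Schwarz give
$$\begin{aligned}
R_T&\le qk^2\sum_{t\le T}\frac1{\sqrt t}+2kD_M\sqrt\alpha\;q\sum_{t\le T}\sqrt{h_t}\\
&\le2qk^2\sqrt T+2kD_M\sqrt{\alpha\,qT\cdot q\sum_{t\le T}h_t}\\
&\le2qk^2\sqrt T+4kD_M\sqrt{qT\alpha G}.
\end{aligned}$$
Substitute $G=2D\log(1+T)$ and use $4\sqrt2<6$. ∎
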